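# SHARP RATE EXPONENTS FOR THE VARIANCE IN DIRICHLET AND PITMAN–YOR NORMAL MEAN MIXTURES

Claude

*Autonomous unpublished manuscript*

The variance of a univariate normal mean mixture has zero information whenever the atoms of the mixing distribution have a limit point. We determine how fast it can nevertheless be learned when the mixing distribution is drawn from a Dirichlet or Pitman–Yor process whose base measure has a regular density with unbounded support. The rates hold in probability and are exact up to a factor $1+o(1)$ in their logarithm. They are governed by the tails of the base measure. A Student $t_\nu$ base measure gives $n^{-1/\max(\nu,2)}$ for the Dirichlet process and $n^{-1/(\nu+2)}$ for the Pitman–Yor process with any discount $0<\sigma<1$. A normal base measure gives $n^{-\log\log\log n/(2\log\log n)}$ and $(\log n)^{-1-1/\sigma}$, respectively. One estimator, which makes no use of the prior, attains all of these rates. If the variance has a prior density, the posterior attains them too, and no estimator does better, even when it is told the location of every atom.

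*AMS subject classifications.* Primary 62G20; secondary 62G05, 62F15.

*Key words and phrases.* Semiparametric mixture, structural parameter, zero information, Dirichlet process, Pitman–Yor process.

## 1. Introduction.

Ishwaran (1999) showed that discreteness of the mixing distribution does not protect the structural parameter of a semiparametric mixture. In his leading example, the normal mean mixture, one limit point among the atoms destroys the information for the variance, even if the atoms are known. This excludes the $\sqrt n$ rate but does not say what replaces it. We answer that question for the two most widely used sources of infinite discrete mixing distributions, the Dirichlet and Pitman–Yor processes [Lo (1984), Ishwaran and James (2001)]. With a continuous base measure, his theorem applies to almost every draw from either process. We will find that zero information conceals rates ranging from logarithmic to nearly parametric.

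Let $\phi_\theta$ be the $N(0,\theta)$ density. Given $(\theta,G)$, the observations $X_1,\dots,X_n$ are independent with distribution $P_{\theta,G}$, whose density is
$$
f(x|\theta,G)=\int\phi_\theta(x-y)\,dG(y).
$$
The mixing distribution is
$$
G=T^{-1}\sum_{j\ge1}w_j\delta_{y_j},\qquad T=\sum_{j\ge1}w_j, \tag{1}
$$
where the $y_j$ are a sample from a base measure $H$ with density $h$, independent of the weights $w_1>w_2>\cdots$.

For the Dirichlet process with mass $\alpha>0$, the weights form a Poisson process with intensity $\lambda(w)=\alpha w^{-1}e^{-w}$ [Ferguson (1973)]. For the Pitman–Yor process with parameters $0<\sigma<1$ and $\alpha>-\sigma$, take the Poisson process with $\lambda(w)=\sigma w^{-1-\sigma}$ and tilt its law by a density proportional to $T^{-\alpha}$ [Pitman and Yor (1997)]. Probabilities written $\Pr$ include the randomness of (1).

All upper bounds will be attained by the largest variance compatible with the data. Write $\mathbb P_n$ for the empirical distribution, let $\delta_n=n^{-1/2}\log n$, and put
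$$
\rho(P,Q)=\sup_J\big|\sqrt{P(J)}-\sqrt{Q(J)}\big|,
$$
where $J$ ranges over intervals. Define
$$
\hat\theta_n=\sup\{\theta'>0:\ \rho(P_{\theta',G'},\mathbb P_n)<\delta_n\text{ for some distribution }G'\}, \tag{2}
$$
with $\sup\emptyset=0$. This is measurable, because $(\theta',G')$ may be restricted to a countable dense set.

All lower bounds will allow the statistician to see the unordered set
$$
\mathscr O=\{(y_j,u_j):j\ge1\},\qquad u_j=\exp\lfloor\log w_j\rfloor .
$$
It reveals every atom exactly, and the ratio of any two masses to within a factor $e$.

We call $r_n\to0$ the *sharp rate* if the following hold for each $0<\varepsilon<1$.

**(A)** For every fixed $\theta>0$, $\Pr\{\theta\le\hat\theta_n\le\theta+r_n^{1-\varepsilon}\}\to1$.

**(B)** If $\theta$ is drawn from any Lebesgue density, independently of (1), then $\Pr\{|\tilde\theta_n-\theta|\le r_n^{1+\varepsilon}\}\to0$ for every possibly randomized estimator $\tilde\theta_n(X_1,\dots,X_n,\mathscr O)$.

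These properties also locate the posterior. Under the prior in (B),
$$
\Pi\big(\theta':\ r_n^{1+\varepsilon}<|\theta'-\theta|\le r_n^{1-\varepsilon}\,\big|\,X_1,\dots,X_n\big)\to1\quad\text{in probability}. \tag{3}
$$
Indeed, a posterior draw $\theta'$ has the same joint law with the data as $\theta$. By (A), both lie in $[\hat\theta_n-r_n^{1-\varepsilon},\hat\theta_n]$ with probability tending to one. The other inequality is (B) applied to $\theta'$.

Our main results are Theorems 5 and 7. For the Dirichlet process with a regular, unbounded base measure (Condition C1), Theorem 5 gives the sharp rate
$$
r_n=n^{-\min\{1/2,\ \log R_n/\log\log n\}},
$$
where $R_n$ is the upper $1/\log n$ quantile of $|y|$ under $H$. The mass $\alpha$ plays no part. Theorem 7 treats the Pitman–Yor process for smooth base densities with exponential-type or polynomial tails (Condition C2).

EXAMPLE (Normal base measure). This is the usual conjugate choice. Here $R_n\asymp(\log\log n)^{1/2}$, and the sharp rate for the Dirichlet process is
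$$
n^{-\log\log\log n/(2\log\log n)}.
$$
It is faster than every power of $1/\log n$ and slower than every power of $1/n$. For the Pitman–Yor process the sharp rate is only $(\log n)^{-1-1/\sigma}$.

EXAMPLE (Student base measure). With $\nu>0$ degrees of freedom, $R_n\asymp(\log n)^{1/\nu}$. The sharp rates are
$$
n^{-1/\max(\nu,2)}\quad\text{(Dirichlet)},\qquad n^{-1/(\nu+2)}\quad\text{(Pitman–Yor)}.
$$
Thus the variance is learned at a polynomial rate although the atoms are dense in $\mathbb R$. For a Dirichlet process with $\nu\le2$, the loss of information costs only a factor $n^{o(1)}$. The Pitman–Yor exponent does not depend on $\sigma$, and so does not approach the Dirichlet exponent as $\sigma\to0$.

For a Dirichlet process whose base measure has a bounded density and compact support, Theorem 6 shows that the error is $\exp\{-\Theta(\log n/\log\log n)\}$. We do not identify the constant there, and we do not treat the Pitman–Yor process with compact support.

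### 1.1. *Earlier work.*

Matias (2002) and Butucea and Matias (2005) found logarithmic rates for the noise level over classes defined by transform conditions on $G$. For finite mixtures, Lindsay (1989) estimated the variance from the positivity of moment matrices, and Wu and Yang (2020) obtained optimal rates. Ascolani (2026) studied the Dirichlet process posterior of the mixing distribution when the true mixture is finite.

Two recent papers are closest to this one. Both assume compact support. Bariletto, Le, Rinaldo and Ho (2026) proved that the Dirichlet process posterior for the variance contracts at rate $\log\log n/\log n$. Nguyen, Le, Bariletto and Ho (2026) obtained the rate $\exp(-c\log n/\log\log n)$ when $G$ has an isolated atom, with a minimax lower bound of the same form. They also showed that without such an atom the worst-case rate is logarithmic. The distributions (1) have no isolated atoms. Our faster rates are compatible with these results because they describe a typical $G$, and are not uniform in $G$.

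The estimator (2) is a neighborhood procedure in the sense of Donoho (1988). Nguyen, Le, Bariletto and Ho (2026) use the same principle with a density confidence set. Testing against nonnegative polynomials and matching moments are familiar from the work of Lindsay and of Wu and Yang. Our lower bound combines Ishwaran's reweighting of a fixed support with the Hellinger argument of Le Cam (1973). It charges the perturbation to the prior, in the spirit of the van Trees inequality [Gill and Levit (1995)].

## 2. Hiding and detecting a change in the variance.

The idea behind the lower bound is the following. Suppose that the derivative of each component is nearly a combination of the components,
$$
\frac{\partial}{\partial\theta}\phi_\theta(x-y_j)=\sum_i c_{ij}\phi_\theta(x-y_i)+\xi_j(x,\theta), \tag{4}
$$
with a small residual $\xi_j$. An increase of $t$ in the variance can then be offset by changing $w_i$ by about $-t\sum_jc_{ij}w_j$. Zero information means that the residual can be made small if the size of the $c_{ij}$ is ignored. To obtain a rate, we also require that the new weights look like a draw from the prior. Because the change is linear in the weights, this requirement takes a simple form.

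Write
$$
\|g\|_{\theta,y}^2=\int\frac{|g(x)|^2}{\phi_\theta(x-y)}\,dx .
$$

LEMMA 1. *Let the weights form either of the two Poisson processes above, and let $t_n\to0$. For each $n$, suppose that a finite set $I$ of atoms and numbers $(c_{ij})_{i,j\in I}$ are chosen as functions of $\mathscr O$, and define $\xi_j$ by* (4). *Assume that, in probability:*

(i) $n\sum_{j\notin I}w_j\to0$;

(ii) $t_n\sum_{i,j\in I}|c_{ij}|\,w_j/w_i\to0$;

(iii) $nt_n^2\sum_{j\in I}w_j\sup_{\theta\in\Theta_0}\|\xi_j(\cdot,\theta)\|_{\theta,y_j}^2\to0$ *for every compact* $\Theta_0\subset(0,\infty)$.

*Then $\Pr\{|\tilde\theta_n-\theta|\le t_n\}\to0$ for every prior density and estimator as in* (B).

If $c_{ij}=0$ for all $i$, then $\|\xi_j\|_{\theta,y_j}^2=1/(2\theta^2)$. Much smaller residuals come from interpolation. The exponential factor in the next lemma will be needed where the weights fall off steeply.

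LEMMA 2. *Let $z_1,\dots,z_m$ be distinct real points within distance $D$ of $y$, where $1\le D\le\sqrt m/2$, and let $L_i$ be their Lagrange polynomials. For real $a$ with $|a|\le A\sqrt m$, put*
$$
c_i=\tfrac12e^{-a(z_i-y)}\big[L_i''(y)+2aL_i'(y)+a^2L_i(y)\big]. \tag{5}
$$
*Then, for $\theta$ in a compact set $\Theta_0\subset(0,\infty)$ and a constant $C=C(A,\Theta_0)$,*
$$
\Big\|\frac{\partial}{\partial\theta}\phi_\theta(\cdot-y)-\sum_ic_i\phi_\theta(\cdot-z_i)\Big\|_{\theta,y}\le\Big(\frac{CD}{\sqrt m}\Big)^m .
$$

The upper bound uses positivity. A nonnegative function with a double zero becomes negative there when the heat equation is run backward. If the zero is placed at an atom that stands out from its surroundings, the data will reject any variance that is too large.

Let $Z$ be standard normal. For an entire function $F$, write
$$
F_s(y)=\mathbb E F(y+i\sqrt s\,Z).
$$

LEMMA 3. *Let $P=P_{\theta,G}$. The event $\rho(P,\mathbb P_n)<\delta_n$ has probability tending to one, uniformly in $(\theta,G)$, and on it $\hat\theta_n\ge\theta$.*

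*Let $t>0$, and let $F$ be entire and nonnegative on $\mathbb R$, with $|F(x+iv)|\le K\exp(\kappa_0v^2-|x|^{1/2})$ for some $K$ and some $\kappa_0<1/[2(\theta+t)]$. Fix $y_*\in\mathbb R$, and let $J_x$ be the interval between $y_*$ and $x$. If*
$$
-\int F_t\,dG>4\delta_n\int|F_{\theta+t}'(x)|\,\big(\sqrt{P(J_x)}+\delta_n\big)\,dx, \tag{6}
$$
*then $\hat\theta_n\le\theta+t$ on the same event.*

The three lemmas are proved in the Appendix. In the proofs that follow, inequalities are asserted with probability tending to one. Order symbols are understood in probability, uniformly over the atoms concerned. Constants may depend on $\theta$, on the prior and on a fixed small number $\eta$.

## 3. The Dirichlet process.

Define $R(x)=\inf\{r\ge0:H(|y|>r)\le1/x\}$.

CONDITION C1.

(i) $H$ has a bounded density and a finite absolute moment of some positive order.

(ii) $H$ has unbounded support, and $\log R(x\log x)/\log R(x)\to1$ as $x\to\infty$.

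The normal, Laplace, logistic, lognormal and Student distributions all satisfy C1. Throughout this section,
$$
d=\frac{\log n}{\log\log n},\qquad N=\lceil\log n\,\log\log n\rceil,\qquad R=R(\log n).
$$
Note that $d^d=n^{1+o(1)}$. By the strong law for Poisson processes, almost surely,
$$
\#\{j:w_j\ge e^{-\ell}\}\sim\alpha\ell\quad(\ell\to\infty),\qquad-\log w_j\sim j/\alpha. \tag{7}
$$
In particular, $\sum_{j>N}w_j\le n^{-2}$ eventually. The next lemma, also proved in the Appendix, describes the positions of the remaining atoms.

LEMMA 4. *Assume* C1(i). *Fix $K\ge1$ and let $\mathscr A=\{j:w_j\ge(2+|y_j|)^{-Kd}\}$. There is a constant $C$ such that, with probability tending to one,*
$$
\prod_{j\in\mathscr A,\ j\ne i}\min(1,|y_i-y_j|)\ge e^{-Cd}\qquad\text{for all }i\le N. \tag{8}
$$
*If* C1(ii) *also holds, then $\max_{j\le d}|y_j|$ and $\max_{j\le N}|y_j|$ are both $R^{1+o(1)}$.*

THEOREM 5. *Let $G$ be a Dirichlet process with any mass $\alpha>0$ and a base measure satisfying* C1. *Then the sharp rate is*
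$$
r_n=\max\big(n^{-1/2},R^{-d}\big).
$$

PROOF. By C1, $R\to\infty$ and $R\le(\log n)^C$. Hence
$$
e^{O(d)}=R^{o(d)},\qquad R^{o(d)}=r_n^{o(1)}. \tag{9}
$$
Fix $0<\eta<1/4$.

*Proof of* (A). Put $t=r_n^{1-2\eta}$ and $k=\lfloor(1-\eta)d/2\rfloor$. Among the atoms with $j\le d$, let $y_*$ be the farthest from the origin, and let $w_*$ be its weight. Then $|y_*|=R^{1+o(1)}$ and $w_*\ge e^{-O(d)}$. This atom therefore belongs to
$$
B=\{j\le N:\ |y_j|>\log R,\ \ w_j\ge(2+|y_j|)^{-d}\}.
$$
By (7), the expected size of $B$ given the weights is eventually at most
$$
2\alpha d\int_{|y|>\log R}\log(2+|y|)\,dH(y).
$$
Thus $|B|=o(d)$. With $\kappa=1/[4(\theta+1)]$, define
$$
F(z)=\Big(\frac z{y_*}\Big)^{2k}\exp\{-\kappa(z-y_*)^2\}\prod_{j\in B}(z-y_j)^2 .
$$
The first factor suppresses the central atoms, and the product removes the few outlying atoms that could compete with $y_*$.

We first bound $F$ everywhere. Write $z=y_*+\zeta$, and use $|\zeta|^{2l}e^{-\kappa|\zeta|^2/4}\le(Cl)^l$ once for the first factor and once for the product. The product contributes $(\log n)^{O(|B|)}=n^{o(1)}$. This gives
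$$
|F(y_*+x+iv)|\le K_*\exp\big(\tfrac32\kappa v^2-\tfrac12\kappa x^2\big),\qquad K_*=n^{o(1)}\big(1+n^{(1-\eta)/2}R^{-(1-\eta)d}\big). \tag{10}
$$
So Lemma 3 applies to $F$, and Cauchy's inequality gives $\int|F'_{\theta+t}|\le CK_*$. The right side of (6) is therefore at most
$$
C\delta_nK_*\le n^{-1/2+o(1)}+R^{-(1-\eta)d}\le2r_n^{1-\eta}. \tag{11}
$$

Next we bound $F$ near the atoms. For $j\le N$, Lemma 4 gives
$$
K_j:=\sup_{|z-y_j|\le1}|F(z)|\le\Big(\frac{1+|y_j|}{|y_*|}\Big)^{2k}R^{o(d)}\le R^{o(d)} .
$$
If also $j\notin B$, then either $|y_j|\le\log R$ or $w_j(1+|y_j|)^{2k}\le1$. In both cases
$$
w_jK_j\le R^{-(1-\eta)d+o(d)} .
$$

Expand $F(y_j+i\sqrt tZ)$ to third order. Use Cauchy's inequalities when $\sqrt t|Z|\le1/2$, and use (10) as well on the complement. The odd terms have mean zero, so
$$
F_t(y_j)=F(y_j)-\tfrac t2F''(y_j)+O(t^2K_j)+O(K_*e^{-c/t}). \tag{12}
$$
The last term is $O(1/n)$, because $K_*\le n$ and $t\le e^{-d}$. By (10), the atoms with $j>N$ also contribute $O(1/n)$ to $\sum_jw_jF_t(y_j)$.

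For $j\in B$ we have $F(y_j)=0$ and $F''(y_j)\ge0$. Moreover, by (8),
$$
w_*F''(y_*)=2w_*\prod_{j\in B,\ y_j\ne y_*}(y_*-y_j)^2\ge e^{-O(d)} .
$$
Summing (12) and using (9), we obtain
$$
-\sum_jw_jF_t(y_j)\ge te^{-O(d)}-R^{o(d)}\big(R^{-(1-\eta)d}+t^2\big)-O(1/n)\ge r_n^{1-2\eta+o(1)} .
$$
After division by $T$ this exceeds (11). Lemma 3 gives $\theta\le\hat\theta_n\le\theta+t$, which proves (A).

*Proof of* (B). Apply Lemma 1 with $t_n=r_n^{1+3\eta}$ and $I=\{j:u_j\ge n^{-2}\}$. The expected weight outside $I$ is $O(n^{-2})$, so (i) holds. By (7), $I\subset\{1,\dots,N\}$.

For those $n$ with $r_n\le n^{-(1-\eta)/2}$, take $c_{ij}=0$. Then (ii) is trivial, and (iii) holds because $(1-\eta)(1+3\eta)>1$.

For the other $n$, we have $r_n=R^{-d}$ and $R\le(\log n)^{(1-\eta)/2}$. Consequently,
$$
D:=1+2\max_{j\le N}|y_j|=R^{1+o(1)}=o(\sqrt d).
$$
Take as interpolation nodes the atoms with $u_i\ge e^{-(1+\eta)d/\alpha}$. Their number is $m\sim(1+\eta)d$. They belong to $I$, and to the set $\mathscr A$ of Lemma 4 when $K=\max(1,3/\alpha)$.

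Define $c_{ij}=L_i''(y_j)/2$ when $i$ is a node, and $c_{ij}=0$ otherwise. By (8), $|c_{ij}|\le m^2D^me^{Cd}$. Every node has weight at least $e^{-2d/\alpha}$, so
$$
\sum_{i,j\in I}|c_{ij}|\frac{w_j}{w_i}\le D^me^{Cd}. \tag{13}
$$
This is $R^{(1+\eta)d+o(d)}=o(1/t_n)$, which proves (ii).

Finally, $m^m=n^{1+\eta+o(1)}$. By Lemma 2 with $a=0$, the expression in (iii) is at most
$$
nt_n^2T(CD)^{2m}m^{-m}=\big(t_nD^m\big)^2\,n^{-\eta+o(1)}\to0. \tag{14}
$$
This proves (B). □

Without tails there is no outlying atom to exploit, and the rate is slower.

THEOREM 6. *Let $G$ be a Dirichlet process with mass $\alpha$ whose base measure has a bounded density and compact support. For every $\theta>0$ and $\varepsilon>0$,*
$$
\Pr\{\theta\le\hat\theta_n\le\theta+e^{-(1-\varepsilon)d/(2\alpha)}\}\to1.
$$
*There is a constant $C=C(\alpha,H)$ such that $\Pr\{|\tilde\theta_n-\theta|\le e^{-Cd}\}\to0$ for every prior density and estimator as in* (B).

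PROOF. The second assertion follows from the construction leading to (13) and (14), since $D$ is now bounded.

For the first, let $U(z)=\int\log|z-y|\,dH(y)$. This is continuous on $\mathbb C$ because $h$ is bounded. Let $U^*$ be its maximum on the support of $H$. With $k$ and $\kappa$ as before, take
$$
F(z)=e^{-2kU^*-\kappa z^2}\prod_{j\le k}(z-y_j)^2 .
$$
Truncate the logarithm from below and apply the uniform law of large numbers. This gives $|F|\le Ce^{\eta d}$ on a fixed complex neighborhood of the support.

Let $y_*$ be the first atom with $U(y_*)>U^*-\eta$. The strong law gives $w_*F''(y_*)\ge e^{-\eta d+o(d)}$. The bound (10) holds with $K_*=n^{(1-\eta)/2+o(1)}$, so the right side of (6) is at most $n^{-\eta/2+o(1)}$.

Take $t=e^{-k/\alpha+3\eta d}$, with $\eta$ small. By (7), and by (12) with discs of a smaller fixed radius,
$$
-\sum_jw_jF_t(y_j)\ge te^{-\eta d+o(d)}-e^{\eta d+o(d)}\big(t^2+e^{-k/\alpha}\big)-O(1/n)\ge e^{-O(d)} .
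$$
Thus (6) holds. Since $\eta$ is arbitrarily small, the proof is complete. □

## 4. The Pitman–Yor process.

Now the number of atoms with mass above $1/n$ is a power of $n$, and the constructions must be local.

CONDITION C2. The density $h$ is positive, $\log h$ has a bounded continuous second derivative, and one of the following holds as $|y|\to\infty$:

(a) $-\log h(y)\asymp|y|^\beta$ for some $0<\beta\le2$;

(b) $h(y)\asymp|y|^{-1-\nu}$ for some $\nu>0$.

The normal and logistic densities satisfy (a), with $\beta=2$ and $\beta=1$. The Student densities satisfy (b).

THEOREM 7. *Let $G$ be a Pitman–Yor process with $0<\sigma<1$, $\alpha>-\sigma$ and a base measure satisfying* C2. *Then the sharp rate is*
$$
r_n=(\log n)^{-1-(1/2+1/\beta)/\sigma}\quad\text{in case (a)},\qquad r_n=n^{-1/(\nu+2)}\quad\text{in case (b)}.
$$

PROOF. Properties (A) and (B) are preserved by a fixed absolutely continuous change of the law of the weights. We may therefore take $\alpha=0$. The pairs $(y_j,w_j)$ then form a Poisson process. Its Laplace functional gives, for $q\ge0$,
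$$
\sum_jw_jq(y_j)\ \overset{\mathscr D}{=}\ \Big(\int q^\sigma\,dH\Big)^{1/\sigma}T,\qquad\Pr\{T>x\}\le Cx^{-\sigma}. \tag{15}
$$

Condition C2 implies that $h$ is bounded, since $h(y+\Delta)\ge h(y)e^{-C\Delta^2}$ for all $\Delta$ of one sign. The function $E=\log(\sup h/h)$ is nonnegative and has a bounded second derivative. Hence
$$
|E'|\le C\sqrt E,\qquad\text{and }\sqrt E\text{ is Lipschitz}. \tag{16}
$$

*Proof of* (A). Fix a small $\eta>0$. We choose a range $R$, a bandwidth $b$ and an exponent $\gamma\in(1/2,1)$.

In case (a), let $R=(\log n)^{(1-2\eta)/\beta}$ and $b=(\log\log n/\log n)^{1/2}$. Take $\gamma$ so close to one that $(1-2\eta)(1-\gamma/2)<\gamma/2$.

In case (b), let $R=n^{\sigma/(\nu+2)}$, $b=1$ and $\gamma=3/4$.

In both cases, uniformly for $y\in[R,2R]$,
$$
\int\exp\{-\tfrac\sigma2|\Delta/b|^\gamma\}\,h(y+\Delta)\,d\Delta\le Cb\,h(y). \tag{17}
$$
In case (b) this follows from $h(y+\Delta)\le Ch(y)(1+|\Delta|)^{1+\nu}$. In case (a) it follows from (16), which gives
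$$
\log\frac{h(y+\Delta)}{h(y)}\le\min\big\{E(y),\,C\sqrt{E(y)}\,|\Delta|\big\}\le CE(y)^{1-\gamma/2}|\Delta|^\gamma=o(1)\,|\Delta/b|^\gamma .
$$

We now find an atom that dominates its neighborhood. Put $\ell=\log\log n$. The number of atoms with $y_j\in[R,2R]$ and $w_j\ge(Rh(y_j)/\ell)^{1/\sigma}$ is Poisson with mean $\ell$. For each of them define
$$
V_j=\sum_{i\ne j}w_i\exp\{-\tfrac12|(y_i-y_j)/b|^\gamma\}.
$$
By the Mecke equation [Last and Penrose (2018), Theorem 4.1], the other points seen from a point of a Poisson process have the law of the original process. So (15) and (17) show that the expected number of these atoms with $V_j>(\ell^2b\,h(y_j))^{1/\sigma}$ is $O(1/\ell)$. There is therefore an atom $y_*\in[R,2R]$ with
$$
w_*\ge\big(Rh(y_*)/\ell\big)^{1/\sigma},\qquad V_*/w_*\le(\ell^3b/R)^{1/\sigma}. \tag{18}
$$

The test function comes from the classical construction of Ingham (1934). Choose $1<p<1/\gamma$ and $a_l=cl^{-p}$ with $\sum_{l\ge1} a_l=1/2$, and set
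$$
g(z)=z^2\prod_{l\ge1}\Big(\frac{\sin a_lz}{a_lz}\Big)^2 .
$$
Then $g$ is entire and nonnegative on $\mathbb R$, and $g(z)=z^2+O(z^4)$ at the origin. Since $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, counting the factors with $a_l|z|\ge e$ gives
$$
|g(x+iv)|\le C\exp(|v|-|x|^\gamma). \tag{19}
$$

Take $F(z)=g((z-y_*)/b)$, and let
$$
t=b^2(\ell^4b/R)^{1/\sigma}\quad\text{in case (a)},\qquad t=n^{-1/(\nu+2)+\eta}\quad\text{in case (b)}.
$$
In both cases $t/b^2\to0$ and $V_*=o(w_*t/b^2)$. We have $F_t(y_*)=-(1+o(1))t/b^2$, and (19) gives $|F_t(y)|\le C\exp\{-|(y-y_*)/b|^\gamma\}$. Therefore
$$
-\sum_jw_jF_t(y_j)\ge\frac{w_*t}{2b^2}. \tag{20}
$$
By (19) and Cauchy's inequality,
$$
|F_{\theta+t}'(x)|\le Cb^{-1}e^{(\theta+t)/(2b^2)}\exp\{-|(x-y_*)/b|^\gamma\}.
$$

In case (a), the right side of (6) is thus at most $n^{-1/2+o(1)}$. By (18), the bound in (20) is at least $n^{-o(1)}$. So (6) holds.

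In case (b), Markov's inequality and the subadditivity of $|\cdot|^\gamma$ give
$$
P(J_x)\le e^{|x-y_*|^\gamma/2}\int e^{-|x'-y_*|^\gamma/2}\,dP(x')\le Ce^{|x-y_*|^\gamma/2}\,\frac{w_*+V_*}{T}.
$$
The right side of (6) is therefore $O(\delta_n\sqrt{w_*}+\delta_n^2)$. By (18), $w_*\ge n^{-\nu/(\nu+2)-o(1)}$, so this is at most $w_*n^{-1/(\nu+2)+o(1)}=o(w_*t)$. Again (6) holds.

Lemma 3 now proves (A), because $\eta$ is arbitrarily small.

*Proof of* (B). We make new choices of $R$, $b$ and $\ell$. In case (a), let $R=A_0(\log n)^{1/\beta}$, with $A_0\ge2$ so large that $H(|y|>R)\le n^{-2}$. In case (b), let $R=n^{\sigma/(\nu+2)}$. Put
$$
k=\lceil\log n\rceil,\qquad b=\frac1{\sqrt k\,\log k},\qquad b'=\frac b{\log k},\qquad\ell=(\log R)^2 .
$$

Cover $[-R-\sqrt k,R+\sqrt k]$ by consecutive cells of length $b'$. There are at most $R^3$ cells, and $h\ge n^{-C}$ on all of them. Call an atom in one of these cells *usable* if
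$$
u_i\ge\big(b'h(y_i)/\ell\big)^{1/\sigma}.
$$
The number of usable atoms in a cell is Poisson with mean at least $e^{-\sigma}\ell$. Hence every cell contains one, with probability tending to one.

Let $I=\{j:u_j\ge n^{-A_1}\}$, where $A_1$ is so large that $I$ contains all usable atoms and $A_1(1-\sigma)>1$. The expected weight outside $I$ is $O(n^{-A_1(1-\sigma)})$. This proves (i) of Lemma 1.

For $j\in I$ with $|y_j|>R$, set $c_{ij}=0$. For $j\in I$ with $|y_j|\le R$, use the $m=2k+1$ nodes $z_{-k},\dots,z_k$, where $z_l$ is the leftmost usable atom in the cell containing $y_j+lb$. Define their coefficients by (5), with $y=y_j$ and $a=-(\log h)'(y_j)/\sigma$, and set the other $c_{ij}$ to zero.

By (16), $|a|\le C\sqrt k$. Lemma 2 applies with $D=(k+1)b$ and gives
$$
\|\xi_j\|_{\theta,y_j}\le(C/\log k)^m\le n^{-1}\qquad(|y_j|\le R). \tag{21}
$$

It remains to bound the coefficients. We claim that
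$$
|L_l^{(s)}(y_j)|\le C\Big(\frac{\log k}b\Big)^s\,\frac{e^{-l^2/(2k)}}{1+|l|},\qquad s=0,1,2. \tag{22}
$$
To see this, put
$$
q_l(z)=\prod_{p\ne0,l}\frac{z-z_p}{z_l-z_p}.
$$
Then $L_0=q_0$, and $L_l(z)=q_l(z)(z-z_0)/(z_l-z_0)$ for $l\ne0$. If the nodes were exactly $y_j+lb$, we would have
$$
|q_l(y_j)|=\frac{(k!)^2}{(k+l)!\,(k-l)!}\le e^{-l^2/(2k)}.
$$
Each node is displaced by at most $b'$, which multiplies this by at most $\exp\{C(b'/b)\sum_{p\le2k}p^{-1}\}=O(1)$. Each differentiation of $q_l$ costs at most a factor $\sum_{p\ne0}|y_j-z_p|^{-1}\le Cb^{-1}\log k$. This proves (22).

Write $\Delta_l=z_l-y_j$. By C2 and the choice of $a$, the weight at $z_l$ is at least
$$
\big(b'h(y_j)/\ell\big)^{1/\sigma}\exp(-a\Delta_l-C\Delta_l^2).
$$
The factor $e^{-a\Delta_l}$ cancels against the one in (5). The factor $e^{C\Delta_l^2}$ is absorbed by $e^{-l^2/(2k)}$, since $b^2=o(1/k)$. Also $|a|\le1/b$. Summing (22) over $l$ gives
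$$
\sum_i\frac{|c_{ij}|}{w_i}\le Cb^{-2}(\log k)^3\Big(\frac{\ell}{b'h(y_j)}\Big)^{1/\sigma}.
$$
By (15), $\sum_{|y_j|\le R}w_jh(y_j)^{-1/\sigma}=O(R^{1/\sigma})$. In both cases, therefore,
$$
\sum_{i,j\in I}|c_{ij}|\frac{w_j}{w_i}=O\Big(b^{-2}(\log k)^3(\ell R/b')^{1/\sigma}\Big)\le r_n^{-1+o(1)} .
$$
This proves (ii) for $t_n=r_n^{1+\varepsilon}$.

By (21) and (15), the expression in (iii) is
$$
O\Big(nt_n^2\big[n^{-2}+H(|y|>R)^{1/\sigma}\big]\Big).
$$
It tends to zero in case (a) by the choice of $A_0$. In case (b) it is $O(t_n^2n^{2/(\nu+2)})=O(r_n^{2\varepsilon})$. Lemma 1 proves (B). □

The form of the tilt $T^{-\alpha}$ was not used. Theorem 7 thus holds whenever the law of the weights is absolutely continuous with respect to the $\sigma$-stable one. This includes the normalized generalized gamma and normalized inverse Gaussian processes.

## APPENDIX

PROOF OF LEMMA 1. Since $u_j\le w_j<eu_j$, conditions (i)–(iii) also hold with $u$ in place of $w$. Fix a positive integer $L$ and a compact set $\Theta_0\subset(0,\infty)$, and condition on $\mathscr O$. Below, $o(1)$ denotes a function of $\mathscr O$ that tends to zero in probability. All bounds are uniform in $\theta\in\Theta_0$ and $0\le s\le3Lt_n$.

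By (i), deleting the atoms outside $I$ and renormalizing changes the law of the sample by $o(1)$ in total variation. Let $Q_\theta$ be the resulting law, averaged over the weights given $\mathscr O$. We will show that
$$
\|Q_{\theta+s}-Q_\theta\|_{\mathrm{TV}}=o(1). \tag{23}
$$

Label the atoms of $I$ by location. Given $\mathscr O$, the variables $v_j=w_j/u_j$ are independent, with densities $p_j(v)\propto\lambda(u_jv)$ on $[1,e)$. For either intensity,
$$
|(\log p_j)'|\le K_0:=2+\max_iu_i,
$$
and so $p_j\le e^{2K_0}$. Let $p$ be the product density.

Let $M$ be the matrix with entries $M_{ij}=c_{ij}u_j/u_i$, and write $\|M\|=\sum_{i,j}|M_{ij}|$. This norm is submultiplicative, and $t_n\|M\|=o(1)$ by (ii). Define
$$
v(s)=e^{-sM}v,\qquad w_j(s)=u_jv_j(s).
$$
The exponential series gives $|v_i(s)-v_i|\le\epsilon_i$, where the $\epsilon_i$ are functions of $\mathscr O$ and
$$
\sum_i\epsilon_i\le e\big(e^{3Lt_n\|M\|}-1\big)=o(1).
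$$
Thus $v(s)$ stays in $[1,e)^I$, except on an event of conditional probability at most $2e^{2K_0}\sum_i\epsilon_i$. Off that event,
$$
\frac{p(v(s))\,\det e^{-sM}}{p(v)}\ge\exp\Big(-K_0\sum_i\epsilon_i-s\|M\|\Big)=1-o(1).
$$
By a change of variables, the laws of $v(s)$ and $v$ are within $o(1)$ in total variation.

Now fix $v$, and note that $u_j/2\le w_j(s)\le3u_j$. Put
$$
g_s(x)=\sum_{j\in I}w_j(s)\phi_{\theta+s}(x-y_j).
$$
Since $w_i'(s)=-\sum_jc_{ij}w_j(s)$, equation (4) gives $\partial_sg_s=\sum_jw_j(s)\xi_j(\cdot,\theta+s)$. By the Cauchy–Schwarz inequality,
$$
\int\frac{(\partial_sg_s)^2}{g_s}\le\sum_{j\in I}w_j(s)\,\|\xi_j(\cdot,\theta+s)\|_{\theta+s,y_j}^2 .
$$
Integrating in $s$ and using (iii), we get $\|\sqrt{g_s}-\sqrt{g_0}\|_2=o(n^{-1/2})$, uniformly in $v$. Normalizing $g_0$ and $g_s$ multiplies this bound by at most $2(\int g_0)^{-1/2}$, which is bounded in probability. The two laws of the sample are therefore within $o(1)$ in total variation. Together with the preceding paragraph, this proves (23).

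Let $\pi$ be the density of $\theta$. Translation is continuous in $L^1$, and $\Theta_0$ may be chosen to carry nearly all the mass of $\pi$. For $l=0,\dots,L-1$, (23) therefore gives
$$
\int Q_\theta\{|\tilde\theta_n-\theta|\le t_n\}\,\pi(\theta)\,d\theta=\int Q_\theta\{|\tilde\theta_n-\theta-3lt_n|\le t_n\}\,\pi(\theta)\,d\theta+o(1).
$$
The $L$ events on the right are disjoint, so the left side is at most $1/L+o(1)$. Average over $\mathscr O$, let $n\to\infty$, and then let $L\to\infty$. □

PROOF OF LEMMA 2. For complex $z$, a Gaussian integral gives $\|\phi_\theta(\cdot-z)\|_{\theta,y}^2=e^{|z-y|^2/\theta}$. Thus
$$
g(z)=e^{-a(z-y)}\phi_\theta(\cdot-z)
$$
is an entire function with values in the corresponding Hilbert space. Put $\omega(z)=\prod_i(z-z_i)$. For $z$ near $y$, Hermite's interpolation formula reads
$$
g(z)-\sum_ig(z_i)L_i(z)=\omega(z)q(z),\qquad q(z)=\frac1{2\pi i}\oint_{|\zeta-y|=\sqrt m}\frac{g(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-z)} .
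$$
Multiply by $e^{a(z-y)}/2$ and differentiate twice at $z=y$. By the heat equation, the left side becomes the residual in the lemma.

On the contour, $\|g(\zeta)\|_{\theta,y}\le e^{Am+m/(2\theta)}$ and $|\omega(\zeta)|\ge(\sqrt m/2)^m$. So $q$ and its first two derivatives at $y$ have norm at most $(C/\sqrt m)^m$. The polynomial $\omega$ and its first two derivatives at $y$ are bounded by $m^2D^m$. Leibniz's rule completes the proof. □

PROOF OF LEMMA 3. The law of $\rho(P,\mathbb P_n)$ is the same for every continuous $P$, so for the first assertion take $P$ uniform on $[0,1]$. Apply Bernstein's inequality to the intervals whose endpoints are multiples of $1/n$, and bracket every other interval between two of these. With probability tending to one,
$$
|\mathbb P_n(J)-P(J)|\le C\Big(\sqrt{\frac{P(J)\log n}n}+\frac{\log n}n\Big)\qquad\text{for all }J.
$$
Hence $\rho(P,\mathbb P_n)\le C\sqrt{\log n/n}<\delta_n$. When $\rho(P,\mathbb P_n)<\delta_n$, the true $\theta$ belongs to the set in (2).

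Suppose in addition that $\hat\theta_n>\theta+t$. Excess variance can be moved into the mixing distribution, so there is a $P'=P_{\theta+t,G'}$ with $\rho(P,P')\le2\delta_n$. For every interval $J$, this implies
$$
|P(J)-P'(J)|\le4\delta_n\big(\sqrt{P(J)}+\delta_n\big). \tag{24}
$$

Shifting the contour in the Fourier integral gives $\widehat{F_s}(\omega)=e^{s\omega^2/2}\widehat F(\omega)$ for $0\le s\le\theta+t$. The real function $\psi=F_{\theta+t}$ therefore satisfies $\psi*\phi_{\theta+t}=F$ and $\psi*\phi_\theta=F_t$. It follows that
$$
\int\psi\,dP'=\int F\,dG'\ge0,\qquad\int\psi\,dP=\int F_t\,dG .
$$
Since $\psi$ vanishes at infinity, integration by parts on each side of $y_*$ gives
$$
-\int F_t\,dG\le\int\psi\,d(P'-P)\le\int|\psi'(x)|\,|P'(J_x)-P(J_x)|\,dx .
$$
By (24), this contradicts (6). □

PROOF OF LEMMA 4. Condition on the weights and on $y_i$. The variables
$$
s_j=1\{j\in\mathscr A\}\log^+\frac1{|y_i-y_j|},\qquad j\ne i,
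$$
are then independent. By (7), for large $n$ and all $y$, at most $2\alpha Kd\log(2+|y|)$ weights are as large as $(2+|y|)^{-Kd}$. Therefore
$$
\sum_{j\ne i}\big(\mathbb Ee^{s_j/4}-1\big)\le2\alpha Kd\int_{|y-y_i|<1}\frac{\log(2+|y|)}{|y-y_i|^{1/4}}\,dH(y)\le C_0d .
$$
The last step uses the Cauchy–Schwarz inequality and C1(i), and $C_0$ does not depend on $y_i$. By Markov's inequality, $\sum_js_j>4(C_0+1)d$ has conditional probability at most $e^{-d}$. Since $Ne^{-d}\to0$, this proves (8).

Because $H$ is continuous, $H(|y|>R(x))=1/x$ for $x>1$. With probability tending to one, therefore,
$$
R(d/\log d)\le\max_{j\le d}|y_j|\le\max_{j\le N}|y_j|\le R(N\log N).
$$
Both arguments of $R(\cdot)$ differ from $\log n$ by a factor that is at most a fixed power of $\log\log n$. Applying C1(ii) a fixed number of times shows that both bounds are $R(\log n)^{1+o(1)}$. □
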